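# Private Federated Averaging with Server-Hidden Pairs and Groups: Optimal Error Exponents in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated private quantization lets two vehicles cancel each other's privacy noise, and its implementation conceals from the server who is paired with whom. The existing privacy analysis gives the pairing to the server and therefore assigns no value to this secrecy. We determine its value for large populations. Suppose that $n$ vehicles with inputs in the unit ball of $\mathbb R^d$ are split into secret random groups of size $k$, with independent keys across groups. The server sees every upload and its sender, and no vehicle colludes with it. For fixed $k\ge2$, $d\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$, the minimax mean squared error of $(\epsilon,\delta)$-private averaging is
$$\Theta\big(n^{-2}+n^{-1-2(k-1)/d}\big),$$
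unless $k=d=2$. In that case it lies between orders $n^{-2}$ and $n^{-2}\log n$, and the logarithm is necessary for decoders that average finite-variance reconstructions of the individual uploads. If the groups are revealed, the error is $\Omega(1/n)$. Thus one secret partner gives the trusted-server rate in $n$ for scalar inputs, which a trusted shuffler with one message per user cannot achieve. The upper bounds use additive noise and plain averaging, and they depend polynomially on $\log(1/\delta)/\epsilon$.

## 1 Introduction

In federated learning over vehicular links, a roadside unit (RSU) averages model updates that should remain private from it. Independent local noise gives a mean squared error (MSE) of order $1/n$, whereas a trusted server achieves $1/n^2$. Anonymous uploads narrow this gap, but signed uploads identify their senders.

Salehi et al. (2026) address this setting with correlated private quantization (CPQ). Vehicles form pairs, each pair uses complementary randomness, and a secret permutation hides the pairs from the RSU. They analyze the variant CPQ-$\lambda$ against an observer who knows the pairing. At matched privacy, they obtain a 16.5% reduction in MSE over independent quantization. We show that, for fixed dimension and privacy parameters, no protocol gains more than a constant factor against that observer. The question is therefore what the secrecy of the pairing can provide.

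There is a reason to expect little. To reach MSE $O(n^{-2})$, the two noises in a typical pair must cancel to within $O(n^{-1/2})$. An observer who found a vehicle's partner, and knew the partner's input, would then recover the vehicle's input almost exactly. We prove that privacy is nevertheless possible. A change in one input can be explained by regrouping the other uploads, and the dimension determines how much residual noise this requires.

Our main contributions, for fixed $k$ and $d$ and non-colluding vehicles, are:

- **Trusted-Server Rate from One Secret Partner.** For scalar inputs and fixed $(\epsilon,\delta)$, hidden pairs achieve MSE $O(n^{-2})$. Partners share a key and never exchange data.

- **Optimal Exponents for All Group Sizes and Dimensions.** We give a mechanism and a converse for arbitrary encoders and decoders. They match up to a factor independent of $n$, except when $k=d=2$. The exponent $-2$ is attainable exactly when $d\le2(k-1)$, so each secret partner accounts for two dimensions.

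- **The Critical Planar Case.** For $k=d=2$ the mechanism loses a factor $\log n$, which we prove necessary for averaging decoders. Its necessity for other decoders remains open.

- **A Consequence for the Shuffle Model.** Exactly $\lceil d/2\rceil+1$ shuffled messages per user give the trusted-server exponent. This count is within one of optimal.

Section 2 discusses earlier work. Section 3 gives the model, the mechanism and the results, and Section 4 concludes. The appendices contain the complete proofs.

## 2 Related Work

**Correlated privacy noise.** CorBin-FL (Salehi et al., 2024) and CPQ correlate the quantizers within disjoint pairs. Other mechanisms reach trusted-server accuracy through correlations that connect the whole population (Sabater et al., 2022; Vithana et al., 2025; Pathegama et al., 2026). We keep the constraint of CPQ that the noise is independent across groups of constant size.

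**Shuffled aggregation.** With one shuffled message per user, the optimal MSE for the sum has order $n^{1/3}$ for scalars (Balle et al., 2019) and $n^{d/(d+2)}$ in dimension $d$ (Asi et al., 2024). The recursive protocol of Balle et al. (2020) gives $n^{1/9}$ with two messages. Ghazi et al. (2021) obtain constant scalar error from zero-sum noise, using a random number of messages with mean $1+o(1)$.

The split-and-mix protocol of Ishai et al. (2006) is the closest relative of hidden groups. Its analyses (Balle et al., 2020; Ghazi et al., 2020) hide everything except the sum. With $k$ shares, they need an alphabet smaller than about $n^{k-2}$. We hide only a change in one input, and reach alphabets of order $n^{k-1}$.

**Random matchings and borrowed techniques.** Our rates for pairs coincide with the classical squared costs of optimally matching two random samples, including the planar logarithm of Ajtai, Komlós and Tusnády (1984). A similar dependence on dimension occurs in the rigidity of perturbed lattices (Holroyd and Soo, 2013; Peres and Sly, 2014).

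Several proof ideas come from earlier work. The planar converse uses the low-variance linear statistics of the rigidity literature (Ghosh and Peres, 2017). The general converse adapts the enumeration attack of Asi et al. (2024). The upper bounds draw on privacy blankets (Balle et al., 2019), hiding among many candidates (Feldman et al., 2021), lattice smoothing (Micciancio and Regev, 2007), and the entropy method for hypergraph matchings (Johansson et al., 2008).

**Research gap and positioning.** To our knowledge, the accuracy attainable with identified uploads and secret disjoint groups has not been characterized, even for scalar inputs and pairs.

## 3 Differential Privacy with Server-Hidden Groups

**Common setup.** Fix $k\ge2$ and $d\ge1$, and let $n=kN$ with $N\ge2$. Vehicle $i$ holds $x_i\in\mathbb R^d$ with Euclidean norm $|x_i|\le1$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$. The letters $c,C$ denote positive constants that depend only on $k,d$ and may change between occurrences. The notation $\asymp$ hides such constants.

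**Definition 1 (Hidden-group protocol).** The vehicles are partitioned uniformly at random into $N$ ordered groups of size $k$. A vehicle's position in its group is its *role*. The groups receive i.i.d. keys, independent of the partition and of the public coins $W$. Vehicle $i$ computes an upload $M_i$ from $x_i$, its role, its group's key, $W$ and private coins. The encoder may depend on $i$.

The RSU sees $(W,M_1,\dots,M_n)$ and outputs $\hat x$. The protocol is $(\epsilon,\delta)$-*private* if, for every event $\mathcal S$ and all input lists $x,x'$ differing at one vehicle,
$$\Pr(\text{view}\in\mathcal S\mid x)\le e^\epsilon\Pr(\text{view}\in\mathcal S\mid x')+\delta .$$
Its MSE is $\sup_x\mathbb E|\hat x-\frac1n\sum_ix_i|^2$.

On one coordinate and with ideal randomness, CPQ and CPQ-$\lambda$ are protocols of this form with $k=2$ and $d=1$. For $a\ge2$, define
$$\varphi(a)=\begin{cases}\ln a,&k=d=2,\\ \max\{1,\,a^{1-2(k-1)/d}\},&\text{otherwise.}\end{cases}$$

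### 3.1 The Mechanism

Each group adds large masks that sum to zero, together with a small residual noise. The residual has a random scale $\rho_a\in[\sigma_a,1]$. The parameter $a\ge2$ represents the number of groups available to provide cover.

- If $k=2$ and $d\ne2$, let $J=\lceil(\log_2a)/d\rceil$, $\sigma_a=2^{-J}$ and $w_h=\min\{h,J+1-h\}^4$. Set $\Pr(\rho_a=2^h\sigma_a)\propto w_h2^{-hd}$ for $1\le h\le J$.
- If $k=d=2$, let $\rho_a=\sigma_a=1/\lceil\sqrt{a/\ln a}\,\rceil$.
- If $k\ge3$, let $\sigma_a=1/\lceil a^{(k-1)/d}\rceil$. Set $\rho_a=1$ with probability $1/a$, and $\rho_a=\sigma_a$ otherwise.

In the first case, $\mathbb E\rho_a^2\asymp\sigma_a^2\sum_hw_h2^{h(2-d)}$. This is $O(\sigma_a)$ for $d=1$ and $O(\sigma_a^2)$ for $d\ge3$. Hence, in all three cases,
$$\mathbb E\rho_a^2\le C\varphi(a)/a,\qquad \sigma_a\le C\sigma_{2a},\qquad \sigma_a\ge c\ \text{ for }a\le4. \tag{1}$$

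For sufficiently large constants $C_1,C_2$ depending on $k,d$, put
$$\Lambda=\frac{C_1\ln(1/\delta)}{\epsilon},\quad T=\lceil\log_2(4/\delta)\rceil,\quad r_t=4(t+1)\Lambda^2,\quad a_t=\max\{2,\,2^{-t}N\Lambda^{-C_2}\}.$$
A *Laplace vector* has i.i.d. coordinates with density $\frac12e^{-|x|}$.

**Algorithm 1 (Layered group masks).** Each group performs Steps 1–3 using its key.

1. Draw a level $t\in\{0,\dots,T\}$ with probability $\pi_t\propto2^{-t}$.
2. Draw $z=(z_1,\dots,z_{k-1})$ as a uniform point of $[-r_t,r_t]^{d(k-1)}$ plus $\Lambda$ times an independent Laplace vector.
3. Independently draw $s\in\mathbb R^d$ as $\Lambda\rho_{a_t}$ times a Laplace vector. Set $Y=(z_1,\dots,z_{k-1},\,s-\sum_jz_j)$.
4. The vehicle $i$ in role $j$ uploads $x_i+Y_j$.
5. The RSU outputs the average of all uploads.

The levels protect groups whose masks are unusually large. Such a group has few neighbors at its own level, so it takes cover among the wider masks of the next level.

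**Theorem 1 (Privacy and aggregation MSE).** Algorithm 1 is an unbiased, $(\epsilon,\delta)$-private hidden-group protocol with
$$\mathrm{MSE}\le C\Big(\frac{\ln(1/\delta)}{\epsilon}\Big)^{C}\,\frac{\varphi(n)}{n^2}.$$

The main step is a regrouping statement. For a tuple $y\in(\mathbb R^d)^k$, write $\Sigma y=y_1+\dots+y_k$. For a finite collection $\mathbf p$ of further tuples, let $\Phi_j(y,\mathbf p)$ record $y_j$ and, for each role, the multiset of all other entries of $y$ and $\mathbf p$ in that role. The *overlap* of two laws is one minus their total variation (TV) distance.

**Proposition 1 (Regrouping).** There is $K=K(k,d)$ such that the following holds for every $a\ge2$, role $j$ and $\Delta\in\mathbb R^d$ with $|\Delta|\le2$. On the box $\mathcal B=[-K,K]^{dk}$ there exist:

- a Poisson process $\mathbf p$, called a *pool*, with intensity at most $Ka\,\mathbb E\big[\rho_a^{-d}\mathbf 1\{|\Sigma y|\le K\rho_a\}\big]$;
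- probability densities $U_0,U_1\le K\sigma_a^{-d}$, with $U_b$ supported on $\{|\Sigma y-b\Delta|\le K\sigma_a\}$.

If $y^b\sim U_b$ is independent of $\mathbf p$, then $\Phi_j(y^0,\mathbf p)$ and $\Phi_j(y^1,\mathbf p)$ have overlap at least $1/K$.

*Proof sketch.* For pairs with $d\ne2$, the partner's entry is exchanged through a hierarchy of dyadic cubes. For pairs in the plane, the discrepancy is spread along an electrical flow. A band-limited approximation of the Poisson law allows this flow to be fractional. For $k\ge3$, a telescoping entropy identity shows that a displacement can be transferred between entries in different roles. Appendix A gives these arguments.

To deduce Theorem 1, we find many randomly translated pools among the other groups. Averaging the regrouping over them turns a constant overlap into $(\epsilon,\delta)$-privacy. Appendix B gives the details. ∎

### 3.2 Lower Bounds

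An *averaging decoder* has the form $\hat x=\frac1n\sum_ih_i(M_i,W)$, where each $h_i(M_i,W)$ has a second moment that is bounded over the inputs.

**Theorem 2 (Converse).** Every $(\epsilon,\delta)$-private hidden-group protocol satisfies the following.

(a) **Arbitrary decoders.** Its MSE is at least $c\max\{n^{-2},\,n^{-1-2(k-1)/d}\}$.

(b) **Revealed groups.** If it remains $(\epsilon,\delta)$-private when the partition is added to the view, its MSE is at least $c/n$.

(c) **Planar pairs.** If $k=d=2$ and it uses an averaging decoder, its MSE is at least $c\,n^{-2}\ln n$.

*Proof sketch.* An accurate total forces each group's sum to be decodable from that group's uploads. An attacker tries all $O(n^{k-1})$ possible groups of the target. Privacy requires the resulting guesses to cover a constant fraction of the unit ball. For (c), a logarithmic test function detects whether the target's presumed noise has a cancelling partner. See Appendix C. ∎

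**Table 1.** Order of $n^2\cdot\mathrm{MSE}$ for fixed $k,d,\epsilon,\delta$. The starred entry is proved optimal only for averaging decoders.

| Model | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Independent noise, or revealed groups | $n$ | $n$ | $n$ |
| One shuffled message (earlier work) | $n^{1/3}$ | $n^{1/2}$ | $n^{1-2/(d+2)}$ |
| Hidden pairs | $1$ | $\log n$ (\*) | $n^{1-2/d}$ |
| Hidden groups, $k\ge3$ | $1$ | $1$ | $\max\{1,n^{1-2(k-1)/d}\}$ |
| Trusted server | $1$ | $1$ | $1$ |

### 3.3 Consequences

The CPQ implementation draws a new pairing for each coordinate. Doing so removes the dependence of the exponent on the dimension.

**Corollary 1 (Vector-level privacy with refreshed pairs).** With independent hidden pairings and keys for the $d$ coordinates, the whole upload can be made $(\epsilon,\delta)$-private with MSE at most $C_0\big(d\ln(d/\delta)/\epsilon\big)^{C_0}n^{-2}$, where $C_0$ is an absolute constant.

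*Proof.* Apply the scalar case of Theorem 1 to each coordinate with parameters $(\epsilon/d,\delta/d)$, and use basic composition. ∎

**Corollary 2 (Shuffle model).** Suppose $n$ non-colluding users have no shared secrets, and each sends exactly $k\ge2$ messages through a trusted shuffler. Then the privacy and MSE bounds of Theorem 1 are achievable. For fixed $d,\epsilon,\delta$, the least number of messages per user giving MSE $n^{-2+o(1)}$ is $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$.

*Proof.* Each user draws a tuple $Y$ as in Algorithm 1 with $N=n$, and sends $x_i+Y_1,Y_2,\dots,Y_k$. Appendix B proves that $\Phi_1$ is private. The shuffled output can be simulated from $\Phi_1$ by assigning the remaining role-1 entries to the other users at random and adding their inputs.

Conversely, apply the proof of Theorem 2(a) with each user's messages in place of a group. There are at most $(kn)^k$ candidate tuples, so the MSE is $\Omega(n^{-1-2k/d})$. This is the attack of Asi et al. (2024). ∎

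## 4 Conclusion

Hiding the groups changes the rate of private averaging. For fixed privacy parameters, one secret partner gives the trusted-server rate for scalars. Groups of size $k$ give the trusted-server exponent exactly up to dimension $2(k-1)$.

These results are asymptotic in $n$. They concern one upload, ideal randomness and non-colluding vehicles. The mechanism sends real vectors rather than single bits, and we have not optimized its dependence on $d$, $k$ or $\ln(1/\delta)/\epsilon$. The optimal dependence on these parameters remains open, as does the planar logarithm for arbitrary decoders.

# Appendices

## A Proof of Proposition 1

The requirements are symmetric in the roles, so it suffices to treat one role in each case. Write $\sigma=\sigma_a$.

### A.1 Pairs with $d\ne2$

**Construction.** Take $j=1$. Subdivide $[-4,4)^d$ dyadically, so that cubes of generation $h\in\{0,\dots,J\}$ have side $8\cdot2^h\sigma$. Let $\lambda$ be a large constant. To every cube $D$ of generation $h\ge1$, attach $\mathrm{Poisson}(\lambda w_h)$ tuples $(u,-v)$, with $u,v$ independent and uniform on $D$.

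Generation $h$ has intensity at most $Cw_h(2^h\sigma)^{-2d}$, supported on $|\Sigma y|\le C2^h\sigma$. Since $a\asymp\sigma^{-d}$ and $\Pr(\rho_a=2^h\sigma)\asymp w_h2^{-hd}$, the intensity bound holds.

Under $U_b$, let $y_1$ be uniform on $[0,1)^d$. Let $y_2=-v$, where $v$ is uniform on the generation-0 cube containing $y_1-b\Delta$. The density and support conditions hold.

**Overlap.** Condition on $y_1$. Let $D_0\subset\dots\subset D_J$ be the chain of cubes above the one just chosen. Let $P_h$ be the law of the multisets when the extra point $v$ is uniform on $D_h$.

To compare $P_{h-1}$ with $P_h$, condition on the entire pool except the $v$-entries of the $B$ tuples attached to $D_h$. List these entries and the extra point in random order. Under $P_h$ they are i.i.d. uniform on $D_h$. The likelihood ratio of $P_{h-1}$ is then an average of $B+1$ i.i.d. variables with mean $1$ and variance $2^d-1$. Since $\mathbb E(B+1)^{-1}\le1/(\lambda w_h)$,
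$$\mathrm{TV}(P_{h-1},P_h)\le\sqrt{2^d/(\lambda w_h)}.$$
We have $\sum_hw_h^{-1/2}\le4$, so $\mathrm{TV}(P_0,P_J)\le1/4$ for large $\lambda$. The law $P_J$ does not depend on $b$. The overlap is therefore at least $1/2$.

### A.2 Pairs with $d=2$

**Construction.** Take $j=1$, $m=1/\sigma$ and $\lambda=\lambda_0\ln(2m)$, with $\lambda_0$ a large constant. Tile $[-4,4)^2$ by cells of side $\sigma$, colored as a checkerboard. The cells are the vertices of an $8m\times8m$ grid graph.

To each edge $e$, attach $X_e\sim\mathrm{Poisson}(\lambda)$ tuples $(u,-v)$. Here $u$ is uniform on the black cell of $e$, and $v$ is independently uniform on its white cell. The intensity is at most $\lambda m^4\le Ca\sigma^{-2}$ and is supported on $|\Sigma y|\le3\sigma$.

Under $U_b$, let $y_1$ be uniform on $[0,1)^2$. Let $-y_2$ be uniform on a white cell $\beta_b$ within distance $2\sigma$ of $y_1-b\Delta$. Condition on $y_1$.

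For an edge vector $x$, let $\partial x$ assign to each cell the sum over its incident edges. Given the cell counts, the observed points are independent and uniform in their cells. It therefore suffices to compare the count vectors $\partial X+\mathbf 1_{\beta_0}$ and $\partial X+\mathbf 1_{\beta_1}$.

Orient the edges from black to white. Let $\gamma$ be the integer unit flow along a path from $\beta_0$ to $\beta_1$, and let $f$ be the unit electrical flow. Then $\partial\gamma=\partial f=\mathbf 1_{\beta_1}-\mathbf 1_{\beta_0}$. Any two vertices of the grid are at effective resistance $O(\ln 2m)$ (Chandra et al., 1996), so
$$\sum_ef_e^2\le C\ln(2m).$$
We will show that $\mathrm{TV}(\partial X,\partial(X+\gamma))\le1/2$.

**A Fourier estimate.** Let $\psi(x)=(e^{-\lambda}\lambda^x/x!)^{1/2}$ for integers $x\ge0$, and $\psi(x)=0$ for $x<0$. Put $\hat\psi(\theta)=\sum_x\psi(x)e^{ix\theta}$.

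The logarithm of a standard exponential variable is infinitely divisible (Steutel and van Harn, 2004). The exponential variable is thus distributed as a product of two i.i.d. copies of a positive variable $\xi$, and $\mathbb E\xi^x=\sqrt{x!}$. It follows that
$$\hat\psi(\theta)=e^{-\lambda/2}\,\mathbb E\exp(\sqrt\lambda\,e^{i\theta}\xi).$$
Let $\eta=\cos(\pi/5)$. For $\pi/5\le|\theta|\le\pi$, taking absolute values and applying Cauchy–Schwarz gives
$$|\hat\psi(\theta)|\le e^{-\lambda/2}\sum_{x\ge0}\frac{(\eta\sqrt\lambda)^x}{\sqrt{x!}}\le\frac{e^{-(1-\eta)\lambda/2}}{\sqrt{1-\eta}}. \tag{2}$$

**Fractional shifts.** For real $t$, define
$$g(t)=\frac{A}{2\pi}\int_{-\pi/5}^{\pi/5}\hat\psi(\theta)e^{-it\theta}\,d\theta,\qquad q_t(x)=|g(x-t)|^2\quad(x\in\mathbb Z).$$
By Parseval's identity, a single choice of $A>0$ makes every $q_t$ a probability distribution on $\mathbb Z$. By (2), $A=1+O(e^{-c\lambda})$ and
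$$\mathrm{TV}(q_0,\mathrm{Poisson}(\lambda))\le Ce^{-c\lambda}. \tag{3}$$
On $|\theta|\le\pi/5$ we have $|e^{it\theta}-1|\le C|t|\,|e^{i\theta}-1|$. Parseval's identity therefore gives
$$\sum_x\big(\sqrt{q_t(x)}-\sqrt{q_0(x)}\big)^2\le Ct^2\sum_x(\psi(x)-\psi(x-1))^2\le\frac{Ct^2}{\lambda}. \tag{4}$$
The last step uses $\sum_x(\psi(x)-\psi(x-1))^2=\mathbb E(1-\sqrt{X_e/\lambda})^2\le\mathbb E(1-X_e/\lambda)^2=1/\lambda$.

**Invariance under real circulations.** For a real edge vector $y$, let $\mathcal L_y$ be the law of $\partial X'$ when $X'\sim\bigotimes_eq_{y_e}$. Let $\chi$ be the circulation around one face. It has four entries $\pm1$, and $\partial\chi=0$. For an integer edge vector $x$, consider
$$H(s)=\prod_{e:\chi_e\ne0}|g(x_e-y_e+s\chi_e)|^2 .$$
This function is continuous and is $O(|s|^{-8})$ at infinity. Its Fourier transform is supported in $[-8\pi/5,8\pi/5]\subset(-2\pi,2\pi)$. By Poisson summation, $\sum_{l\in\mathbb Z}H(l-t)$ does not depend on $t$.

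Replacing $y$ by $y+t\chi$ therefore preserves the probability of every coset $x+\mathbb Z\chi$. Hence $\mathcal L_{y+t\chi}=\mathcal L_y$ for all real $t$. The face circulations span the kernel of $\partial$, so $\mathcal L_\gamma=\mathcal L_f$.

Since $\gamma$ is integral, (3) puts the laws of $\partial X$ and $\partial(X+\gamma)$ within $Cm^2e^{-c\lambda}$ of $\mathcal L_0$ and $\mathcal L_\gamma$, respectively. By (4) and subadditivity of squared Hellinger distance over products, $\mathrm{TV}(\mathcal L_0,\mathcal L_f)\le C(\sum_ef_e^2/\lambda)^{1/2}$. Altogether,
$$\mathrm{TV}(\partial X,\partial(X+\gamma))\le Cm^2e^{-c\lambda}+C/\sqrt{\lambda_0}\le1/2$$
for large $\lambda_0$.

### A.3 Groups with $k\ge3$

**A discrete model.** Take $j=2$, $m=1/\sigma$ and $L=8km$. Let $P$ be uniform on the zero-sum $k$-tuples with entries in $[-L,L]^d\cap\mathbb Z^d$.

Every entry in this box has $\asymp L^{d(k-2)}$ completions to such a tuple. For the lower bound, choose $k-3$ further entries of sup norm at most $L/(2k)$. This leaves at least $L/2$ choices per coordinate for the last two entries. Consequently:

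- the common one-entry marginal $P_*$ is $\asymp L^{-d}$ on the whole box;
- every marginal on at most $k-1$ roles is at most $C$ times the corresponding product of copies of $P_*$;
- $\ell(w):=P(w)/\prod_jP_*(w_j)\le CL^d$.

Draw $r$ i.i.d. rows from $P$, and permute each of the $k$ columns independently and uniformly. Let $p_r$ be the density of the resulting array $A$ relative to the law $Q$ with i.i.d. $P_*$ entries. Put $H_r=\mathbb E\ln p_r(A)\ge0$, with $p_0=1$ and $H_0=0$.

Let $w$ be the first entry of column 1. Let $\tau\in[r]^{k-1}$ select one entry from each other column, and let $A\setminus\tau$ omit these entries and $w$. Expanding over the possible partners of $w$ gives
$$p_r(A)=r^{1-k}\sum_\tau\ell(w,A_\tau)\,p_{r-1}(A\setminus\tau).$$
Let $q(\tau\mid A)$ be the corresponding term, including the factor $r^{1-k}$, divided by $p_r(A)$. This is the posterior law of the partners of $w$.

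**A telescoping identity.** Define two measures on triples $(A,\tau,\tau')$:
$$\nu^*=Q(A)p_r(A)\,q(\tau\mid A)\,q(\tau'\mid A),\qquad \nu=Q(A)p_r(A)\,q(\tau\mid A)\,r^{1-k}\ell(w,A_{\tau'}).$$
The first is a probability measure and is symmetric in $\tau,\tau'$.

The total mass $Z_r$ of $\nu$ is the mean of $\ell$ on $k$ entries taken from independent uniform rows, one per column. If the rows are distinct, this mean is $1$. They all coincide with probability $r^{1-k}$, and then $\ell\le CL^d$. The remaining cases have probability at most $C/r$ and mean at most $C$, by the bound on marginals. Hence
$$Z_r\le1+C/r+CL^dr^{1-k}.$$

Under $\nu^*$, the array $A\setminus\tau'$ has density $p_{r-1}$. Therefore
$$D_r:=\mathrm{KL}(\nu^*\,\|\,\nu/Z_r)=\mathbb E_{\nu^*}\ln\frac{p_{r-1}(A\setminus\tau')}{p_r(A)}+\ln Z_r=H_{r-1}-H_r+\ln Z_r .$$
Since $k-1\ge2$, we have $\sum_{r\ge1}\ln(1+CL^dr^{1-k})\le CL^{d/(k-1)}\le Ca$. Summing the identity gives
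$$\sum_{r\le r_*}D_r\le C\ln(2r_*)+Ca .$$
Fix a small constant $\eta>0$, and take $r_*=2\lceil C'a\rceil$ with $C'$ sufficiently large. Then some $r\in(r_*/2,r_*]$ has $D_r\le\eta^2$ and $Z_r\le2$. By Pinsker's inequality, exchanging $\tau$ and $\tau'$ changes $\nu$ by at most $6\eta$ in $\ell^1$.

**Transfer between two roles.** Restrict to pairs $\tau,\tau'$ that differ in every column. For large $C'$, these are at least half of all pairs. Write $v=A_\tau$ and $v'=A_{\tau'}$, and let $B$ consist of the entries other than $w,v,v'$. The function $p=p_{r-1}$ is symmetric within each column, so
$$\sum_{B,w,v,v'}Q(B)P_*(w)P(v\mid w)P(v'\mid w)\,|p(B,v)-p(B,v')|\le12\eta .$$
Put $\bar p(B,w)=\sum_{v'}P(v'\mid w)p(B,v')$ and $P(v)=P(-\Sigma v,v)$. Jensen's inequality gives
$$\sum_{B,v}Q(B)P(v)\,|p(B,v)-\bar p(B,-\Sigma v)|\le12\eta. \tag{5}$$

Let $\tilde\Delta\in\mathbb Z^d$ be nearest to $m\Delta$, and let $e=(\tilde\Delta,-\tilde\Delta,0,\dots,0)$ act on $v=(v_2,\dots,v_k)$. If $\|v\|_\infty\le4m$, then $v$ and $v+e$ have the same sum, and
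$$P(v)=P(v+e)\asymp Q(v)\asymp Q(v+e).$$

The measure $G(B,v)=Q(B)Q(v)p(B,v)$ is the law of an array with $r-1$ rows, in which $v$ lists the first entries of columns $2,\dots,k$. These entries come from distinct rows with probability at least $1/2$, so $G(\|v\|_\infty\le4m)\ge c$. Applying (5) at both $v$ and $v+e$ yields
$$\sum_{B,v}\min\{G(B,v),G(B,v+e)\}\ge c\,(c'-24\eta).$$
The constants $c,c'$ do not depend on $\eta$ or $C'$. For small $\eta$, the law $G$ thus has overlap at least some $c''>0$ with its translate by $e$.

**Absorbing the displacement.** Add to $v_3$ an independent $\zeta$, uniform on $[-2m,2m]^d\cap\mathbb Z^d$. The laws of $\zeta$ and $\zeta+\tilde\Delta$ have overlap at least $2^{-d}$, and
$$(v_2+\tilde\Delta,\ v_3+\zeta)=\big(v_2+\tilde\Delta,\ (v_3-\tilde\Delta)+(\zeta+\tilde\Delta)\big).$$
The arrays containing $(v_2+b\tilde\Delta,\ v_3+\zeta)$, for $b=0,1$, therefore have overlap at least $2^{-d}c''$.

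Conditioning on $v_2$ and $v_3$ coming from different rows costs at most $2/(r-1)$, which leaves a constant overlap for large $C'$. The array now consists of independent rows: the target's row, one *noisy* row and $r-3$ *ordinary* rows.

**Returning to real entries.** Replace each entry $u$ by an independent uniform point of $(u+[0,1)^d)/m$. This cannot reduce the overlap. The target's row defines $U_b$.

The target's row and the ordinary rows have density at most $Cm^d$. Their sums lie within $C\sigma$ of $b\Delta$ and of $0$, respectively. The noisy row has bounded support and density at most $C$.

Let the pool contain $\mathrm{Poisson}(2r_*)$ ordinary rows and $\mathrm{Poisson}(1)$ noisy rows. It satisfies the intensity bound, and it contains the required rows with probability at least $c$. Surplus rows are independent additions with the same law under both hypotheses. The overlap is therefore bounded below by a constant. ∎

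## B Proof of Theorem 1

Unsubscripted constants below do not depend on $C_1,C_2$. We take $C_1$ large enough that $\Lambda$ exceeds $T$ and every such constant.

**Accuracy.** All noises have mean zero, and the total noise is the sum of $N$ independent residuals $s$. By (1) and $2^{-t}N/a_t\le\Lambda^{C_2}$,
$$n^2\,\mathrm{MSE}=2d\Lambda^2N\sum_t\pi_t\,\mathbb E\rho_{a_t}^2\le C(T+1)\Lambda^{2+C_2}\varphi(n).$$

**Reduction to the noise.** Under hypothesis $b\in\{0,1\}$, let the target hold $x_i+b\Delta$, where $|\Delta|\le2$. Reveal all roles and the level $t$ of the target's group. Let $j$ be the target's role, and write $ve_j$ for the tuple with $v$ in position $j$ and zeros elsewhere.

Let $p_t$ be the density of $Y$ at level $t$, and put $p^b(y)=p_t(y-b\Delta e_j)$. Given the roles, the other entries are assigned to vehicles by independent uniform bijections, one for each role. The view is therefore a randomized function of $\Phi_j(y,\mathbf q)$, the same under both hypotheses. Here $y\sim p^b$, and $\mathbf q$ consists of the other $N-1$ tuples.

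Use the coordinates $z=(y_1,\dots,y_{k-1})$ and $s=\Sigma y$. The Laplace components give
$$|\ln p_t(y)-\ln p_t(y')|\le\frac{\|z-z'\|_1}{\Lambda}+\frac{\|s-s'\|_1}{\Lambda\sigma_{a_t}}. \tag{6}$$

The level $t=T$ has probability at most $\delta/4$. If $t<T$ and $a_{t+1}=2$, then $a_t\le4$. In that case (1) and (6) give $|\ln(p^0/p^1)|\le C/\Lambda\le\epsilon$, which suffices.

Assume from now on that $t<T$ and $a:=a_{t+1}>2$. Then $a_t=2a$ and $N=2^{t+1}a\Lambda^{C_2}$. Apply Proposition 1 with this $a$. Under either hypothesis, $y$ lies outside
$$\mathcal G=\{\|z\|_\infty\le r_t+\Lambda^2,\ \|s\|_\infty\le\Lambda^2\}$$
with probability at most $Ce^{-\Lambda}$.

**Extracting pools.** Let $\Omega$ be the set of zero-sum tuples whose first $k-1$ entries have sup norm at most $r_t+3\Lambda^2$. Measure its volume $|\Omega|\le\Lambda^C$ in those entries. A *located pool* is $\omega=(o,\mathbf p+o)$, where the center $o$ is uniform on $\Omega$ and $\mathbf p$ is an independent pool. Draw $R=\lceil\Lambda^{C_3}\rceil$ independent located pools $\omega_1,\dots,\omega_R$, with $C_3$ chosen below.

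Every located pool lies in $\{\|z\|_\infty\le r_{t+1}\}$. On this set,
$$p_{t+1}(y)\ge\Lambda^{-C}\,\mathbb E\big[\rho_a^{-d}\mathbf 1\{|\Sigma y|\le K\rho_a\}\big].$$
Translation by a center preserves $\Sigma y$, and $N\pi_{t+1}\ge a\Lambda^{C_2}/2$. If $C_2\ge C_3+C$, then $\frac N2\pi_{t+1}p_{t+1}$ dominates the total intensity of the $R$ pools, for every choice of centers.

A sample of $\mathrm{Poisson}(N/2)$ tuples from Algorithm 1 can thus be generated from the pools by adding a Poisson process that depends only on the centers. Except with probability $e^{-cN}\le e^{-\Lambda}$, this sample has at most $N-1$ tuples, and fresh tuples complete it to a copy of $\mathbf q$. Up to this TV error, it suffices to prove privacy of
$$O=\big(\text{the centers},\ \Phi_j(y,\text{union of the located pools})\big).$$

**A translation-invariant coupling.** Proposition 1 gives a measure $\Gamma$ of mass $\kappa\ge1/K$ on $(y^0,\mathbf p^0,y^1,\mathbf p^1)$ with two properties:

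- $\Phi_j(y^0,\mathbf p^0)=\Phi_j(y^1,\mathbf p^1)$ almost everywhere;
- its marginal on $(y^b,\mathbf p^b)$ has a density $u_b(y,\mathbf p)\le U_b(y)$ relative to Lebesgue measure times the pool law.

To construct it, take the common part of the two laws of $\Phi_j$, and sample each side conditionally on $\Phi_j$.

Let $\tilde\Gamma$ be the image of $\Gamma\otimes\mathrm{Unif}_\Omega(do)\otimes dv$, with $v\in\mathbb R^d$, under
$$y^b\mapsto y^b+o+ve_j,\qquad \mathbf p^b\mapsto\omega^b=(o,\mathbf p^b+o).$$
This is a $\sigma$-finite measure. Its two sides have the same center and the same value of $\Phi_j$.

Relative to Lebesgue measure times the law of a located pool, the $b$-th marginal of $\tilde\Gamma$ has density
$$\alpha_b\big(y,(o,\mathbf p+o)\big)=\int u_b(y-o-ve_j,\mathbf p)\,dv .$$
The integrand is at most $K\sigma_a^{-d}$ and vanishes outside a ball of radius $K\sigma_a$. Hence $0\le\alpha_b\le C$.

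The map $(o,v)\mapsto o+ve_j$, on all zero-sum tuples $o$ and all $v$, is a volume-preserving bijection onto $\mathbb R^{dk}$. If $y\in\mathcal G$ and $y-o-ve_j\in\mathcal B$, then $\|v\|_\infty\le\Lambda^2+kK$, and so $o\in\Omega$. It follows that
$$\mathbb E_\omega\,\alpha_b(y,\omega)=\kappa/|\Omega|=:\beta\ge\Lambda^{-C}\qquad(y\in\mathcal G,\ b=0,1). \tag{7}$$

Under $\tilde\Gamma$, the tuples $y^0$ and $y^1-\Delta e_j$ differ by at most $C$. Their sums differ by at most $2K\sigma_a\le C\sigma_{a_t}$. By (6),
$$p^0(y^0)\le e^{\epsilon/4}p^1(y^1). \tag{8}$$

**Averaging over the pools.** Fix an event $\mathcal S$ and an index $l\le R$. Use $\tilde\Gamma$ for the target and pool $l$, and give both sides the same independent copies of the other pools. The observation $O$ is identical on the two sides. Integrating (8) over $\{O\in\mathcal S\}$ gives
$$\mathbb E_0\big[\alpha_0(y,\omega_l)\mathbf 1\{O\in\mathcal S\}\big]\le e^{\epsilon/4}\,\mathbb E_1\big[\alpha_1(y,\omega_l)\mathbf 1\{O\in\mathcal S\}\big],$$
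where $\mathbb E_b$ refers to $y\sim p^b$ and independent pools. Averaging over $l$, the same inequality holds with $\alpha_b$ replaced by
$$L_b=\frac1{R\beta}\sum_{l=1}^R\alpha_b(y,\omega_l).$$

We always have $0\le L_b\le\Lambda^C$. For fixed $y\in\mathcal G$, (7) shows that $L_b$ is an average of $R$ i.i.d. variables in $[0,\Lambda^C]$ with mean $1$. For large $C_3$, Hoeffding's inequality gives $|L_b-1|\le\epsilon/8$ except with probability $2e^{-\Lambda}$. Therefore
$$\Pr\nolimits_0(O\in\mathcal S)\le e^{\epsilon/4}\frac{1+\epsilon/8}{1-\epsilon/8}\Pr\nolimits_1(O\in\mathcal S)+\Lambda^Ce^{-\Lambda}.$$
The multiplier is at most $e^\epsilon$. For large $C_1$, the additive term and the Poissonization errors total at most $\delta/2$. Averaging over the roles and levels, and adding the probability of $t=T$, proves $(\epsilon,\delta)$-privacy. ∎

## C Proof of Theorem 2

Let the inputs $X_i$ be i.i.d. uniform on the unit ball, and put $V=\mathbb E|n\hat x-\sum_iX_i|^2$. Then $V\le n^2\,\mathrm{MSE}$. Choose the target $i$ uniformly. Let $X'$ be a further uniform point that the protocol does not use.

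Let $\mathcal E(x)$ be any event determined by $x$, the index $i$, the view, the other inputs and auxiliary randomness. Exchanging $X_i$ with $X'$ and applying privacy gives
$$\Pr(\mathcal E(X_i))\le e\,\Pr(\mathcal E(X'))+\tfrac14. \tag{9}$$

**(a) Arbitrary decoders.** Given $W$ and the partition, different groups have independent inputs and uploads. The posterior variance of the total is thus the sum of the posterior variances of the group sums.

For an ordered tuple $G$ of vehicles, let $h_G$ be the posterior mean of its sum given $W$ and its uploads, computed as though $G$ were a group. Define it arbitrarily on uploads that are impossible for a group. For the target's true group, its mean squared error is at most $V/N$.

For each of the at most $kn^{k-1}$ tuples $G$ containing $i$, form the guess $h_G-\sum_{l\in G\setminus\{i\}}X_l$. Let $\mathcal E(x)$ say that some guess is within $r=2\sqrt{V/N}$ of $x$. Markov's inequality gives $\Pr(\mathcal E(X_i))\ge3/4$, whereas $\Pr(\mathcal E(X'))\le kn^{k-1}r^d$. By (9), $r\ge cn^{-(k-1)/d}$, and hence $V\ge cn^{1-2(k-1)/d}$.

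The single guess $n\hat x-\sum_{l\ne i}X_l$, with $r=2\sqrt V$, similarly gives $V\ge c$.

**(b) Revealed groups.** Only the guess from the true group is needed. The same argument gives $r\ge c$, so $V\ge cn$.

**(c) Planar pairs.** By (a), we may assume that $n$ is large. We may also assume $V\le\ln n$.

*Pair sums are small.* Let $c_{l,j}=\mathbb E[h_l-X_l\mid W,\ l\text{ has role }j]$. Put $d_l=c_{l,1}-c_{l,2}$, and let $\bar d$ be the average of the $d_l$. The vehicles in role 1 form a uniform half of the population. The law of total variance and the variance formula for sampling without replacement give
$$V\ge\mathbb E\sum_{\text{pairs }(l,l')}\mathrm{Var}\big(h_l+h_{l'}-X_l-X_{l'}\mid W,\text{partition}\big)+\tfrac14\,\mathbb E\sum_l|d_l-\bar d|^2,$$
where $\mathrm{Var}$ denotes the trace of the covariance.

Subtract $(c_{l,1}+c_{l,2})/2$ from each $h_l$, and put $Z_l=h_l-X_l$. For a pair $g=(l,l')$, the sum $S_g=Z_l+Z_{l'}$ has conditional mean $(d_l-d_{l'})/2$. Consequently
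$$\mathbb E\sum_g|S_g|^2\le2V. \tag{10}$$

*A statistic of small variance.* Let $r_0=n^{-1/4}$ and $r_1=1/100$. Let $f(z)$ equal $1$ for $|z|\le r_0$, equal $0$ for $|z|\ge r_1$, and equal $\ln(r_1/|z|)/\ln(r_1/r_0)$ in between. Then $\int_{\mathbb R^2}|\nabla f|^2\le C/\ln n$.

For $u\in\mathbb R^2$, put $\psi_u(z)=f(z-u)-f(z+u)$ and $\xi_g(u)=\psi_u(Z_l)+\psi_u(Z_{l'})$. Since $\psi_u$ is odd, $\xi_g(u)=\psi_u(Z_l)-\psi_u(Z_l-S_g)$. Hence
$$\int\xi_g(u)^2\,du\le C|S_g|^2/\ln n. \tag{11}$$

For fixed $u$, we claim that
$$\mathrm{Var}\Big(\sum_g\xi_g(u)\,\Big|\,W\Big)\le C\,\mathbb E\Big[\sum_g\xi_g(u)^2\,\Big|\,W\Big]. \tag{12}$$
Given $W$ and the partition, the terms are independent, which bounds the conditional variance. It remains to bound the variance of their conditional mean $F$.

Generate the partition from a uniform permutation $\pi$. The random-transposition chain has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). Equivalently, $\mathrm{Var}\,F\le\frac n4\mathbb E(F(\pi)-F(\pi'))^2$, where $\pi'$ swaps two independent uniform positions. This difference involves at most four conditional means, each belonging to a uniformly distributed ordered pair. Cauchy–Schwarz and Jensen's inequality give (12).

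Let $g(i)$ be the target's pair, and define
$$\mu(u)=\mathbb E\Big[\sum_g\xi_g(u)\,\Big|\,W\Big],\qquad D(u)=\sum_{g\ne g(i)}\xi_g(u)-\mu(u),\qquad A=\{u:|D(u)|\ge\tfrac12\}.$$
By (10)–(12), $\mathbb E\int D(u)^2du\le CV/\ln n$. Thus
$$\eta:=\mathbb E\,\mathrm{area}(A)\le CV/\ln n. \tag{13}$$

*The test.* For a claimed input $x$, put $u=h_i-x$. Let $\mathcal E(x)$ be the event that
$$|u|\le r_1\qquad\text{or}\qquad\sum_{l\ne i}\psi_u(Z_l)-\mu(u)\le-\tfrac12 .$$
This event can be evaluated without knowing the pairing. If $i'$ is the target's partner, the second statistic equals $\psi_u(Z_{i'})+D(u)$.

Suppose first that $x=X'$. Given the whole execution, $u$ is uniform on a unit disc. The event requires $u$ to lie in $A$, or within $r_1$ of one of the points $0,\pm Z_{i'}$. Hence
$$\Pr(\mathcal E(X'))\le3r_1^2+\eta .$$

Now suppose that $x=X_i$, so that $u=Z_i$. If $|u|>r_1$ and $|S_{g(i)}|\le r_0$, then $\psi_u(Z_{i'})=-1$. The event therefore holds unless $Z_i\in A$ or $|S_{g(i)}|>r_0$. By (10), the latter has probability at most $2V/(Nr_0^2)=o(1)$.

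Given $W$ and $i$, the variable $Z_i$ depends only on the target's input, role, key and private coins. It is therefore conditionally independent of $A$. Replace $A$ by a copy generated from $W$, $i$ and auxiliary randomness, and apply (9) to the event $\{h_i-x\in A\}$. This gives $\Pr(Z_i\in A)\le e\eta+\frac14$.

Applying (9) to $\mathcal E$ now yields
$$\tfrac34-e\eta-o(1)\le e(3r_1^2+\eta)+\tfrac14 .$$
Thus $\eta\ge c$, and (13) gives $V\ge c\ln n$. ∎
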